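\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PD}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\gamma}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An invariance principle behind Caffarelli's contraction theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
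Caffarelli's contraction theorem turns one-sided bounds on the Hessians of two log-densities into a one-sided bound on the Jacobian of the optimal transport map. We show that for log-concave measures the matrix order is inessential. Let $K$ be any closed set of positive definite matrices such that $K$ and $K^{-1}$ are convex. If $\nabla^2V$ and $(\nabla^2W)^{-1}$ take values in $K$, then so does the Jacobian of the optimal map from $e^{-V}$ to $e^{-W}$. We also prove a partial converse. When every resolvent of $K$ is convex, the principle extends sharply to entropic optimal transport, by means of a new covariance inequality that contains those of Brascamp--Lieb and Cram\'er--Rao. The consequences are all dimension-free. They include a criterion for optimal maps to be quasiconformal, which requires neither strong convexity nor bounded Hessians; a contraction theorem for norms unrelated to the cost; and an entrywise bound on the Jacobian under Dobrushin's condition.
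\end{abstract}

\section{Introduction}

The starting point of this work is a theorem of Caffarelli~\cite{Caf00}.

\begin{theorem}[Caffarelli's contraction theorem]\label{thm:caf}
If $P=\exp(-V)$ and $Q=\exp(-W)$ are smooth probability densities on $\R^d$ such that $\nabla^2V\preceq\beta I$ and $\nabla^2W\succeq\alpha I\succ0$, then the Brenier potential $\phi_0$ from $P$ to $Q$ satisfies $\nabla^2\phi_0\preceq\sqrt{\beta/\alpha}\,I$.
\end{theorem}

The gradient $\nabla\phi_0$ is the optimal transport map for the quadratic cost (see Section~\ref{sec:ot}). Theorem~\ref{thm:caf} is a basic source of dimension-free information on this map, and it suggests a general question: \emph{which pointwise properties of $\nabla^2V$ and $\nabla^2W$ are inherited by $\nabla^2\phi_0$?}

Many extensions are known. Valdimarsson~\cite{Val07} allowed certain matrices in place of $\alpha$ and $\beta$, and Kolesnikov~\cite{Kol13} obtained Sobolev estimates. Following the entropic proof of Fathi, Gozlan, and Prod'homme~\cite{FGP20}, Chewi and Pooladian~\cite{CP23} derived sharp bounds for entropic potentials from the Brascamp--Lieb and Cram\'er--Rao inequalities, and treated bounds by commuting matrices. Gozlan and Sylvestre~\cite{GS25} removed the commutation assumption and estimated general directional moduli of smoothness. De Philippis and Shenfeld~\cite{DPS24} bounded the trace of $\nabla^2\phi_0$, and Bidoia~\cite{Bid26} treated a class of convex functionals that includes all increasing norms. Other recent works change the hypotheses on the measures~\cite{AF26,Gwo26}.

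These estimates are tied to the positive semidefinite order: they say that the Hessian of the potential, or its inverse, is not too large. They do not capture information on the \emph{shape} of a matrix, such as its condition number, its individual entries, or its norm as an operator on $\ell^\infty$.

In this paper, we show that such information is inherited too. Let $\PD$ be the cone of positive definite $d\times d$ matrices, and for $K\subseteq\PD$ write $K^{-1}:=\{H^{-1}:H\in K\}$.

\begin{theorem}[Invariance principle]\label{thm:inv}
Let $K$ be a closed subset of $\PD$ such that $K$ and $K^{-1}$ are convex. Let $P=\exp(-V)$ and $Q=\exp(-W)$ be probability densities with $V,W\in C^2(\R^d)$. If
\[
\nabla^2V(x)\in K\qquad\text{and}\qquad\nabla^2W(y)\in K^{-1}\qquad\text{for all }x,y\in\R^d\,,
\]
then $\nabla^2\phi_0(x)\in K$ for all $x\in\R^d$.
\end{theorem}

Up to scaling, the choice $K=\{H\preceq I\}$ is Theorem~\ref{thm:caf} for a log-concave source. The hypothesis says that $K$ is stable under arithmetic and harmonic means. Conversely, any set for which the principle holds is stable under geometric means, and under arithmetic and harmonic means in rank-one directions (Proposition~\ref{prop:converse}).

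Theorem~\ref{thm:main} gives the sharp analogue for every value of the entropic regularization, provided that $(K+sI)^{-1}$ is convex for all $s>0$. As in~\cite{CP23}, we use that the Hessian of an entropic potential is a covariance matrix. The Brascamp--Lieb and Cram\'er--Rao inequalities place the inverse covariance of $e^{-U}$ between the harmonic and the arithmetic mean of $\nabla^2U$, which is too coarse for our purposes. We show that when the two inequalities are applied over short steps of the heat flow, the total gap between them vanishes in the limit. The inverse covariance is therefore a limit of iterated matrix means of $\nabla^2U$, and it obeys a Jensen inequality (Theorem~\ref{thm:cov}).

Section~\ref{sec:app} contains three applications, each valid with or without regularization.
\begin{itemize}
\item If $\nabla^2V$ and $\nabla^2W$ have condition number at most $\kappa$ \emph{at each point}, then so does $\nabla^2\phi_0$. The Hessians may degenerate or blow up at infinity, and the map need not be Lipschitz.
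\item If $P$ is standard Gaussian and the gradient flow of $W$ contracts \emph{some} Hilbert norm at rate $\alpha$, then $\nabla\phi_0$ is $\alpha^{-1/2}$-Lipschitz in that norm, although the cost is Euclidean. There is a version for every norm.
\item If $|\nabla^2V-I|\le J$ and $|\nabla^2W-I|\le J$ entrywise, where $J$ has spectral radius less than one, then $|\nabla^2\phi_0-I|\le J+J^2+\cdots$ entrywise.
\end{itemize}

\section{Background}

\subsection{Assumptions}

\begin{assumption}
All measures denoted $P=\exp(-V)$, $Q=\exp(-W)$, or $\mu=\exp(-U)$ are probability densities on $\R^d$. Unless stated otherwise, their potentials belong to $C^2(\R^d)$ and have positive definite Hessians.
\end{assumption}

We call a potential \emph{tame} if its Hessian takes values in a compact subset of $\PD$. No estimate will depend on that compact set, and Appendix~\ref{app} shows how to reduce to the tame case. Subsets of $\PD$ are nonempty, and ``closed'' means closed relative to $\PD$.

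\subsection{Optimal transport without regularization}\label{sec:ot}

By Brenier's theorem~\cite{Vil03}, there is a convex function $\phi_0$, unique up to a constant, such that $(\nabla\phi_0)_\sharp P=Q$. We use Caffarelli's regularity theory in the form given in~\cite{CF19}: if $V,W\in C^{k,\sigma}_{\rm loc}(\R^d)$ with $k\ge0$ and $0<\sigma<1$, then $\phi_0\in C^{k+2,\sigma}_{\rm loc}(\R^d)$ and
\begin{equation}\label{eq:MA}
\log\det\nabla^2\phi_0=W(\nabla\phi_0)-V\,.
\end{equation}
In particular, $\nabla^2\phi_0$ is continuous and takes values in $\PD$.

\subsection{Optimal transport with entropic regularization}

For $\eps>0$, let $\pi_\eps$ minimize $\int\frac12|x-y|^2\dd\pi+\eps D_{\rm KL}(\pi\,\|\,P\otimes Q)$ over the couplings of $P$ and $Q$. It is the only coupling with a density of the form
\begin{equation}\label{eq:plan}
\exp\Bigl(\frac{\langle x,y\rangle-\phi_\eps(x)-\psi_\eps(y)}{\eps}-V(x)-W(y)\Bigr)\,,
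\end{equation}
and the \emph{entropic Brenier potentials} $\phi_\eps,\psi_\eps$ are unique up to constants~\cite{Nut22}. They are smooth and convex, and with a suitable normalization $\phi_\eps\to\phi_0$ in $L^1(P)$ as $\eps\searrow0$~\cite{NW22}. Let $\pi_\eps^x$ and $\pi_\eps^y$ be the conditional laws of $\pi_\eps$ given the first and the second coordinate. Differentiating the marginal constraints gives the following identities; see~\cite[Lemma 1]{CP23}.

\begin{lemma}\label{lem:hess}
The means of $\pi_\eps^x$ and $\pi_\eps^y$ are $\nabla\phi_\eps(x)$ and $\nabla\psi_\eps(y)$, and
\begin{align*}
\nabla^2\phi_\eps(x)&=\eps^{-1}\cov(\pi_\eps^x)\,, & -\nabla^2\log\pi_\eps^x&=\eps^{-1}(\nabla^2\psi_\eps+\eps\nabla^2W)\,,\\
\nabla^2\psi_\eps(y)&=\eps^{-1}\cov(\pi_\eps^y)\,, & -\nabla^2\log\pi_\eps^y&=\eps^{-1}(\nabla^2\phi_\eps+\eps\nabla^2V)\,.
\end{align*}
\end{lemma}

\subsection{Covariance inequalities}

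The first inequality below is that of Cram\'er--Rao and the second is that of Brascamp--Lieb; see~\cite{BL76} and~\cite[Lemma 2]{CP23}.

\begin{lemma}\label{lem:blcr}
If $U$ is tame and $\mu=\exp(-U)$, then
$(\E_\mu\nabla^2U)^{-1}\preceq\cov(\mu)\preceq\E_\mu[(\nabla^2U)^{-1}]$.
\end{lemma}

\subsection{Resolvent averages}

Let $H$ be a random matrix with values in a compact subset of $\PD$. Its \emph{resolvent average}~\cite{BMW10} with parameter $s\ge0$ is
\[
R_s(H):=\bigl(\E[(H+sI)^{-1}]\bigr)^{-1}-sI\,.
\]
Thus $R_0(H)$ is the harmonic mean, and $R_s(H)\to R_\infty(H):=\E H$ as $s\to\infty$. The following properties are known~\cite{BMW10,KLL11}.

\begin{lemma}\label{lem:res}
Let $0<s<\infty$.
\begin{enumerate}
\item $R_0(H)\preceq R_s(H)\preceq R_\infty(H)$.
\item If $H\preceq\kappa H'$ almost surely, with $\kappa\ge1$, then $R_s(H)\preceq\kappa R_s(H')$.
\item $R_s(H)^{-1}=R_{1/s}(H^{-1})$, and $R_s(\lambda H)=\lambda R_{s/\lambda}(H)$ for $\lambda>0$.
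\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims follow from the formula
\[
\langle u,R_s(H)u\rangle=\min\bigl\{\E\langle\xi,H\xi\rangle+s\,\E|\xi-u|^2:\ \E\xi=u\bigr\}\,,
\]
in which the minimizer is $\xi=(H+sI)^{-1}(R_s(H)+sI)u$. The inversion rule follows from $(H^{-1}+s^{-1}I)^{-1}=sI-s^2(H+sI)^{-1}$, and the scaling rule is immediate.
\end{proof}

\begin{definition}
A closed set $K\subseteq\PD$ is \emph{resolvent convex} if $(K+sI)^{-1}$ is convex for every $s>0$. A lower semicontinuous function $F:\PD\to\R\cup\{+\infty\}$ is \emph{resolvent convex} if $M\mapsto F(M^{-1}-sI)$ is convex on $\{0\prec M\prec s^{-1}I\}$ for every $s>0$.
\end{definition}

A set $K$ corresponds to the function equal to $0$ on $K$ and to $+\infty$ elsewhere. By Jensen's inequality, resolvent convexity of $F$ is equivalent to
\begin{equation}\label{eq:jensen}
F(R_s(H))\le\E F(H)\qquad(0<s<\infty)\,,
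\end{equation}
and it suffices to check this for two-valued $H$. Lower semicontinuity extends~\eqref{eq:jensen} to $s=0$ and $s=\infty$. Hence $F$ and $H\mapsto F(H^{-1})$ are convex; for sets, $K$ and $K^{-1}$ are convex. By Lemma~\ref{lem:res}, resolvent convexity is preserved by inversion and dilation, and every finite convex function that is increasing for $\preceq$ is resolvent convex.

\section{Main theorem}\label{sec:main}

For $\alpha,\beta>0$ and $\eps\ge0$, put
\[
c_\eps:=\tfrac12\bigl(\sqrt{4\beta/\alpha+\eps^2\beta^2}-\eps\beta\bigr)\,,\qquad c_\eps':=(c_\eps+\eps\beta)^{-1}\,.
\]
Since $c_\eps(c_\eps+\eps\beta)=\beta/\alpha$, we also have $c_\eps=(c'_\eps+\eps\alpha)^{-1}$.

\begin{theorem}\label{thm:main}
Let $K\subseteq\PD$ be resolvent convex, and suppose that
\[
\nabla^2V(x)\in\beta K\qquad\text{and}\qquad\nabla^2W(y)\in\alpha K^{-1}\qquad\text{for all }x,y\in\R^d\,.
\]
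Then $\nabla^2\phi_\eps(x)\in c_\eps K$ for all $\eps\ge0$ and $x\in\R^d$.
\end{theorem}

For log-concave measures of full support, the upper and lower bounds of Chewi and Pooladian are the cases $K=\{H\preceq I\}$ and $K=\{H\succeq I\}$. The proof rests on the following covariance inequality.

\begin{theorem}\label{thm:cov}
Let $\mu=\exp(-U)$.
\begin{enumerate}
\item If $U$ is tame and $F$ is resolvent convex, then
\[
F\bigl(\cov(\mu)^{-1}\bigr)\le\E_\mu F(\nabla^2U)\,.
\]
\item If $\nabla^2U$ takes values in a resolvent convex set $K$, then $\cov(\mu)^{-1}\in K$.
\end{enumerate}
\end{theorem}

The choices $F(H)=\langle e,He\rangle$ and $F(H)=\langle e,H^{-1}e\rangle$ return the two halves of Lemma~\ref{lem:blcr}. The proof follows the Hessian along the heat flow, an idea familiar from~\cite{KM12,Eld13}. The recursion in Step 2 is related to the splitting scheme by which Jekel~\cite{Jek20} propagates two-sided Hessian bounds.

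\begin{proof}[Proof of Theorem~\ref{thm:cov}]
The second claim follows from the first and Lemmas~\ref{lem:tame} and~\ref{lem:stab}. For the first, let $aI\preceq\nabla^2U\preceq bI$ with $a>0$. After adding a constant, we may assume that $F\ge0$ on this compact order interval.

\medskip\noindent\textbf{Step 1: one step of the heat flow.}
For $G\in\PD$ and $h>0$, let
\[
\Phi_h(G):=(G^{-1}+hI)^{-1}=h^{-1}I-h^{-2}(G+h^{-1}I)^{-1}\,,\qquad\Phi_0(G):=G\,.
\]
These maps preserve $\preceq$, and they satisfy
\begin{equation}\label{eq:Phi}
\Phi_h\circ\Phi_r=\Phi_{r+h}\,,\qquad\E\,\Phi_h(H)=\Phi_h\bigl(R_{1/h}(H)\bigr)\,.
\end{equation}
Define $U_r$ by $\exp(-U_r)=\mu*\mathcal N(0,rI)$, and let $\nu^z_{r,h}$ be the probability density proportional to $y\mapsto\exp(-U_r(y)-|y-z|^2/2h)$. Differentiating under the integral sign gives
\begin{equation}\label{eq:tweedie}
\nabla^2U_{r+h}(z)=h^{-1}I-h^{-2}\cov(\nu^z_{r,h})\,.
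\end{equation}
Whenever $U_r$ is tame, Lemma~\ref{lem:blcr} for $\nu=\nu^z_{r,h}$ therefore reads
\begin{equation}\label{eq:sandwich}
\E_\nu\,\Phi_h(\nabla^2U_r)\preceq\nabla^2U_{r+h}(z)\preceq\Phi_h(\E_\nu\nabla^2U_r)\,.
\end{equation}
The case $r=0$ shows that $\Phi_h(aI)\preceq\nabla^2U_h\preceq bI$ for every $h$. Hence~\eqref{eq:sandwich} holds for all $r\ge0$.

\medskip\noindent\textbf{Step 2: the gaps telescope.}
Fix $t>0$ and $n\ge1$, and let $h=t/n$. Define a Markov chain $Y_n,Y_{n-1},\dots,Y_0$ by setting $Y_n=0$ and drawing $Y_k$ from $\nu_{kh,h}^{Y_{k+1}}$. The transition density is $\exp(U_{(k+1)h}(y_{k+1})-U_{kh}(y_k))$ times the heat kernel, so $Y_0$ has law $\mu_t:=\nu^0_{0,t}$. Write $\E_k$ for conditional expectation given $Y_k$, and define
\[
G_k:=\nabla^2U_{kh}(Y_k)\,,\qquad\widehat G_0:=G_0\,,\qquad\widehat G_{k+1}:=\E_{k+1}\Phi_h(\widehat G_k)\,.
\]
By induction, the first inequality in~\eqref{eq:sandwich} gives $0\prec\widehat G_k\preceq G_k$. Let $\Delta_k:=\E\tr(G_k-\widehat G_k)$. The scalar function $g\mapsto g-\Phi_h(g)$ is increasing, so $\tr[\Phi_h(G_k)-\Phi_h(\widehat G_k)]\le\tr[G_k-\widehat G_k]$. Consequently,
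\[
\Delta_{k+1}\le\Delta_k+\E\tr[G_{k+1}-\Phi_h(G_k)]\,.
\]
For $0\prec G\preceq bI$ we have $G-hG^2\preceq\Phi_h(G)\preceq G-hG^2+h^2b^3I$. With $\overline G:=\E_{k+1}G_k$, the second inequality in~\eqref{eq:sandwich} gives $G_{k+1}\preceq\Phi_h(\overline G)\preceq\overline G$. Thus
\begin{align*}
\E\tr[G_{k+1}-\Phi_h(G_k)]
&\le h\,\bigl(\E\tr G_k^2-\E\tr\overline G^2\bigr)+dh^2b^3\\
&\le h\,\bigl(\E\tr G_k^2-\E\tr G_{k+1}^2\bigr)+dh^2b^3\,.
\end{align*}
Summing over $k$ yields $\Delta_n\le hdb^2(1+tb)$. The matrix $G_n-\widehat G_n$ is deterministic and positive semidefinite, so
\begin{equation}\label{eq:conv}
\widehat G_n\to\nabla^2U_t(0)\qquad\text{as }n\to\infty\,.
\end{equation}

\medskip\noindent\textbf{Step 3: iterated resolvent averages.}
Let $H_0:=\nabla^2U(Y_0)$. Let $H_{k+1}$ be the resolvent average of $H_k$ with parameter $1/((k+1)h)$, taken conditionally on $Y_{k+1}$. Then $aI\preceq H_k\preceq bI$, and~\eqref{eq:Phi} shows by induction that $\widehat G_k=\Phi_{kh}(H_k)$. Applying~\eqref{eq:jensen} $n$ times, we get $F(H_n)\le\E_{\mu_t}F(\nabla^2U)$. By~\eqref{eq:tweedie} and~\eqref{eq:conv},
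\[
(H_n+t^{-1}I)^{-1}=tI-t^2\widehat G_n\to\cov(\mu_t)\,.
\]
Since $F$ is lower semicontinuous,
\[
F\bigl(\cov(\mu_t)^{-1}-t^{-1}I\bigr)\le\E_{\mu_t}F(\nabla^2U)\le\frac{\E_\mu F(\nabla^2U)}{\int e^{-|y|^2/2t}\dd\mu(y)}\,.
\]
Let $t\to\infty$ and use lower semicontinuity once more.
\end{proof}

Theorem~\ref{thm:main} will follow from a statement about a pair of sets. We adapt the fixed point argument of~\cite{CP23}, with the largest eigenvalue replaced by the distance to a set in Thompson's metric.

\begin{proposition}\label{prop:pair}
Let $V,W$ be tame and $\eps>0$. Suppose that $K_1,K_2$ are resolvent convex and that, for all $x$ and $y$,
\[
K_1+\eps\nabla^2V(x)\subseteq K_2^{-1}\,,\qquad K_2+\eps\nabla^2W(y)\subseteq K_1^{-1}\,.
\]
Then $\nabla^2\phi_\eps$ takes values in $K_1$ and $\nabla^2\psi_\eps$ takes values in $K_2$.
\end{proposition}

\begin{proof}
Let $aI\preceq\nabla^2V,\nabla^2W\preceq bI$. Lemma~\ref{lem:hess} and the Brascamp--Lieb inequality, which only needs strong convexity, bound $\nabla^2\phi_\eps$ and $\nabla^2\psi_\eps$ above by $(\eps a)^{-1}I$. The Cram\'er--Rao inequality then bounds them below by $((\eps a)^{-1}+\eps b)^{-1}I$. Thus $\phi_\eps$ and $\psi_\eps$ are tame. By Lemma~\ref{lem:hess} and Theorem~\ref{thm:cov}, every resolvent convex set $L$ satisfies
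\begin{equation}\label{eq:transfer}
\begin{aligned}
\nabla^2\phi_\eps+\eps\nabla^2V\in L\ \text{ everywhere}\quad&\Longrightarrow\quad\nabla^2\psi_\eps\in L^{-1}\ \text{ everywhere},\\
\nabla^2\psi_\eps+\eps\nabla^2W\in L\ \text{ everywhere}\quad&\Longrightarrow\quad\nabla^2\phi_\eps\in L^{-1}\ \text{ everywhere}.
\end{aligned}
\end{equation}

For $\kappa\ge1$, call $H,H'\in\PD$ \emph{$\kappa$-close} if $H\preceq\kappa H'$ and $H'\preceq\kappa H$. Let $L[\kappa]$ be the set of matrices that are $\kappa$-close to an element of $L$. By compactness of order intervals, $L[\kappa]$ is closed and equals $\bigcap_{\kappa'>\kappa}L[\kappa']$. By Lemma~\ref{lem:res}(2), it is resolvent convex. Also, $L[\kappa]^{-1}=L^{-1}[\kappa]$.

Let $\kappa\ge1$ be the least number such that $\nabla^2\phi_\eps\in K_1[\kappa]$ everywhere. It is finite because $\phi_\eps$ is tame. Fix $x$, write $H=\nabla^2\phi_\eps(x)$ and $A=\eps\nabla^2V(x)$, and let $H'\in K_1$ be $\kappa$-close to $H$. With $\eta:=\eps^2a^2/\kappa$, we have $A\succeq\eta H$ and $A\succeq\eta H'$. Put $\kappa':=(\kappa+\eta)/(1+\eta)$. Then
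\[
\kappa'(H'+A)-(H+A)\succeq(\kappa'-1)A-(\kappa-\kappa')H'=\frac{\kappa-1}{1+\eta}\,(A-\eta H')\succeq0\,,
\]
and the same holds with $H$ and $H'$ exchanged. Since $H'+A\in K_2^{-1}$, this shows that $\nabla^2\phi_\eps+\eps\nabla^2V\in K_2^{-1}[\kappa']$ everywhere.

By~\eqref{eq:transfer}, $\nabla^2\psi_\eps\in K_2[\kappa']$. Adding the same positive matrix to two $\kappa'$-close matrices keeps them $\kappa'$-close, so $\nabla^2\psi_\eps+\eps\nabla^2W\in K_1^{-1}[\kappa']$. By~\eqref{eq:transfer} again, $\nabla^2\phi_\eps\in K_1[\kappa']$. Minimality gives $\kappa\le\kappa'$, which forces $\kappa=\kappa'=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps>0$. By Lemmas~\ref{lem:tame} and~\ref{lem:stab}, we may assume that $V$ and $W$ are tame. Take $K_1=c_\eps K$ and $K_2=c'_\eps K^{-1}$. Since $K$ and $K^{-1}$ are convex,
\[
K_1+\eps\beta K=(c_\eps+\eps\beta)K=K_2^{-1}\,,\qquad K_2+\eps\alpha K^{-1}=(c_\eps'+\eps\alpha)K^{-1}=K_1^{-1}\,,
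\]
so Proposition~\ref{prop:pair} applies. For $\eps=0$, use the convergence $\phi_\eps\to\phi_0$ and the last assertion of Lemma~\ref{lem:stab}, applied to the functions $\phi_\eps/c_\eps$.
\end{proof}

\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:main} is sharp for every $K$ and every $\eps$. Indeed, singletons are resolvent convex, so the Gaussians with $\nabla^2V=\beta H$ and $\nabla^2W=\alpha H^{-1}$ have $\nabla^2\phi_\eps=c_\eps H$. Every point of $c_\eps K$ is therefore attained.
\end{remark}

The first part of Theorem~\ref{thm:cov} also gives an integrated form of the principle.

\begin{proposition}\label{prop:int}
Let $V,W$ be tame, and let $F:\PD\to\R$ be resolvent convex. For all $\alpha,\beta>0$ and $\eps\ge0$, with $\lambda:=c_\eps c'_\eps\in(0,1]$,
\[
\E_PF(c_\eps^{-1}\nabla^2\phi_\eps)\le\frac{\lambda}{1+\lambda}\,\E_PF(\beta^{-1}\nabla^2V)+\frac1{1+\lambda}\,\E_QF\bigl(\alpha(\nabla^2W)^{-1}\bigr)\,.
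\]
\end{proposition}

\begin{proof}
Let $\eps>0$, so that $1-\lambda=\eps\beta c'_\eps=\eps\alpha c_\eps>0$. The functions $f:=F(c_\eps^{-1}\nabla^2\phi_\eps)$ and $g:=F(c'_\eps(\nabla^2\psi_\eps)^{-1})$ are bounded. Apply Theorem~\ref{thm:cov} to $\pi_\eps^y$ with $H\mapsto F(\eps c'_\eps H)$, and to $\pi_\eps^x$ with $H\mapsto F((\eps c_\eps H)^{-1})$. By convexity of these two functions,
\begin{align*}
g(y)&\le\E_{\pi_\eps^y}\bigl[\lambda f+(1-\lambda)F(\beta^{-1}\nabla^2V)\bigr]\,,\\
f(x)&\le\E_{\pi_\eps^x}\bigl[\lambda g+(1-\lambda)F(\alpha(\nabla^2W)^{-1})\bigr]\,.
\end{align*}
Integrate and solve for $\E_Pf$. As $\eps\searrow0$, the Hessians $\nabla^2\phi_\eps$ stay in a compact subset of $\PD$ by Theorem~\ref{thm:main}, so they converge weakly in $L^2(P)$ to $\nabla^2\phi_0$. The case $\eps=0$ follows from the convexity of $F$.
\end{proof}

For instance, let $F(H)=\|H\|_{\rm op}^p$ with $p\ge1$, and let $\beta$ and $\alpha^{-1}$ be the norms of $\|\nabla^2V\|_{\rm op}$ in $L^p(P)$ and of $\|(\nabla^2W)^{-1}\|_{\rm op}$ in $L^p(Q)$. Then $\|\nabla^2\phi_\eps\|_{\rm op}$ has norm at most $c_\eps$ in $L^p(P)$. This may be compared with the estimates of~\cite{Kol13}, which depend on a uniform lower bound for $\nabla^2W$.

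\section{A generalization for the unregularized problem}\label{sec:zero}

When $\eps=0$, only the two extreme resolvent averages are needed. This is the content of Theorem~\ref{thm:inv}. We prove it by reading the Monge--Amp\`ere equation as a harmonic map equation for $\nabla^2\phi_0$, and by a maximum principle in the style of Weinberger and Hamilton~\cite{Wei75,Ham86}. The point of view is close to that of Kim, McCann, and Warren~\cite{KMW10}, for whom the graph of $\nabla\phi_0$ is a maximal submanifold. Klartag and Kolesnikov~\cite{KK15} used the Riemannian geometry of $\PD$ to study the eigenvalues of $\nabla^2\phi_0$.

We recall some standard facts~\cite{Bha07,BH99}. The metric $\langle X,Y\rangle_H=\tr(H^{-1}XH^{-1}Y)$ makes $\PD$ a Hadamard manifold, whose geodesics through $H$ are $t\mapsto H^{1/2}e^{tN}H^{1/2}$ with $N$ symmetric. The midpoint of $H$ and $H'$ is the geometric mean $H\#H'$. The distance to a closed geodesically convex set is a geodesically convex function.

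\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Repeatedly replacing two matrices by their arithmetic and harmonic means produces their geometric mean in the limit, as one sees by diagonalizing both by a congruence. Hence $K$ contains midpoints and, being closed, is geodesically convex.

By Lemmas~\ref{lem:tame} and~\ref{lem:stab}, we may assume that $V$ and $W$ are smooth and tame. Put
\[
H:=\nabla^2\phi_0\,,\qquad A:=\nabla^2V\,,\qquad B:=\nabla^2W(\nabla\phi_0)\,.
\]
The field $H$ is smooth. By Theorem~\ref{thm:caf}, applied in both directions, it takes values in a compact subset of $\PD$. So there is $\eta>0$ such that $\widetilde A:=H^{-1/2}AH^{-1/2}\succeq\eta I$ and $\widetilde B:=H^{1/2}BH^{1/2}\succeq\eta I$ everywhere.

\medskip\noindent\textbf{The equation.}
Write $H^{kl}$ for the entries of $H^{-1}$, and let $\mathcal Lf:=\sum_{k,l}H^{kl}\partial_{kl}f-\langle\nabla W(\nabla\phi_0),\nabla f\rangle$. Differentiating~\eqref{eq:MA} twice and using the symmetry of $\nabla^3\phi_0$, we find
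\[
\mathcal LH-\sum_{k,l}H^{kl}\,(\partial_kH)\,H^{-1}\,(\partial_lH)=HBH-A\,.
\]
Fix $x_0$, and let $H_0:=H(x_0)$ and $Z(x):=\log(H_0^{-1/2}H(x)H_0^{-1/2})$. From now on, $A,B,\widetilde A,\widetilde B$ are evaluated at $x_0$. Since $\log(I+E)=E-\frac12E^2+O(\|E\|^3)$, the equation at $x_0$ becomes
\begin{equation}\label{eq:harmonic}
\mathcal LZ(x_0)=\widetilde B-\widetilde A\,.
\end{equation}

\medskip\noindent\textbf{A barrier.}
Let $\rho(x):=\dist(H(x),K)$, and suppose that $r:=\rho(x_0)>0$. Write the point of $K$ nearest to $H_0$ as $H_*=\Gamma(-r)$, where $\Gamma(t):=H_0^{1/2}e^{tN}H_0^{1/2}$ and $\tr N^2=1$. The geodesically convex function $\dist(\cdot,K)$ is touched from above at $H_0$ by $\dist(\cdot,H_*)$, which is smooth near $H_0$. The two functions thus have the same derivative at $H_0$ along each geodesic, and convexity gives
\begin{equation}\label{eq:barrier}
\rho(x)\ge r+\tr(NZ(x))\qquad\text{for all }x\,,
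\end{equation}
with equality at $x_0$.

Consider $\mathcal E(M):=\tr(BM)+\tr(AM^{-1})$, whose Riemannian gradient is $MBM-A$. The curve
\[
t\mapsto\Bigl((1-t)\bigl((1-t)H_*+tA\bigr)^{-1}+tB\Bigr)^{-1}\,,\qquad0\le t\le1\,,
\]
lies in $K$, because $K$ and $K^{-1}$ are convex. It leaves $H_*$ with velocity $A-H_*BH_*$. Since $H_*$ is the point of $K$ nearest to $H_0$, this velocity has nonpositive inner product with $\Gamma'(-r)$. In other words, the function
\[
e(t):=\mathcal E(\Gamma(t))=\tr(\widetilde Be^{tN})+\tr(\widetilde Ae^{-tN})
\]
satisfies $e'(-r)\ge0$. Moreover, $e''(t)\ge\eta\tr[N^2(e^{tN}+e^{-tN})]\ge2\eta$. Together with~\eqref{eq:harmonic}, this yields
\begin{equation}\label{eq:sub}
\mathcal L[\tr(NZ)](x_0)=e'(0)\ge2\eta r\,.
\end{equation}

\medskip\noindent\textbf{The maximum principle.}
Let $\chi(x):=\log(1+|x|^2)$. Since $H^{-1}$ is bounded and $\nabla W(\nabla\phi_0)$ grows at most linearly, $\mathcal L\chi\le C$ for some $C>0$. The function $\rho$ is bounded and continuous, so for $\delta>0$ we may choose $x_0$ to maximize $\rho-\delta\chi$. If $\rho(x_0)>0$, then by~\eqref{eq:barrier} the smooth function $\tr(NZ)-\delta\chi$ also has a maximum at $x_0$, and~\eqref{eq:sub} gives $2\eta\rho(x_0)\le\delta C$. In either case, $\rho(x)\le\delta\chi(x)+\delta C/(2\eta)$ for every $x$. Letting $\delta\searrow0$, we obtain $\rho\equiv0$.
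\end{proof}

By mollification and Lemma~\ref{lem:stab}, Theorem~\ref{thm:inv} also holds for potentials with Lipschitz gradients whose Hessians satisfy the constraints almost everywhere. In that form it has a partial converse.

\begin{proposition}\label{prop:converse}
Let $K\subseteq\PD$ be closed. Suppose that $\nabla^2\phi_0$ takes values in $K$ whenever $\nabla V,\nabla W$ are Lipschitz and $\nabla^2V\in K$, $\nabla^2W\in K^{-1}$ almost everywhere. Then $K$ is geodesically convex, and each of the sets $K$ and $K^{-1}$ contains the segment between any two of its elements whose difference has rank one.
\end{proposition}

\begin{proof}
The Brenier potential from $\mathcal N(0,A^{-1})$ to $\mathcal N(0,C)$ has Hessian $A\#C$. This proves the first claim.

Suppose that $A$ and $A+vv^\top$ belong to $K$, and let $\bar A:=A+\theta vv^\top$ with $0<\theta<1$. Choose a periodic $w\in C^{1,1}(\R)$ with $w''\in\{-\theta,1-\theta\}$ almost everywhere. Let
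\[
V_n(x):=\tfrac12\langle x,\bar Ax\rangle+n^{-2}w(n\langle v,x\rangle)+\text{const}\,,\qquad Q:=\mathcal N(0,C)\,,\quad C\in K\,.
\]
The corresponding Brenier potentials have Hessians in $K$. By Lemma~\ref{lem:stab}, they converge locally uniformly to a quadratic function with Hessian $\bar A\#C$, so their sections converge to ellipsoids. The functions $V_n$ are locally equi-Lipschitz. The interior $C^{1,\sigma}$ estimate for~\eqref{eq:MA}, followed by the interior $C^{2,\sigma}$ estimate~\cite[Chapter 4]{Fig17}, therefore holds uniformly in $n$, and the convergence takes place in $C^2_{\rm loc}$.

Hence $\bar A\#C\in K$ for every $C\in K$. The map $C\mapsto\bar A\#C$ halves the distance to $\bar A$, so iteration gives $\bar A\in K$. The claim for $K^{-1}$ follows by exchanging $P$ and $Q$.
\end{proof}

\section{Constraints beyond the matrix order}\label{sec:app}

\subsection{Quasiconformality}

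For $H\in\PD$, let $\cond(H):=\lambda_{\max}(H)/\lambda_{\min}(H)$.

\begin{corollary}\label{cor:qc}
Suppose that $\cond(\nabla^2V(x))\le\kappa$ and $\cond(\nabla^2W(y))\le\kappa$ for all $x,y$. Then $\cond(\nabla^2\phi_\eps(x))\le\kappa$ for all $x$ and all $\eps\ge0$. Also, $\cond(\cov(P))\le\kappa$.
\end{corollary}

\begin{proof}
For a group $\mathcal G$ of orthogonal matrices, consider the cone
\[
K:=\{H\in\PD:\ O^\top HO\preceq\kappa H\ \text{ for all }O\in\mathcal G\}\,.
\]
It is closed and satisfies $K^{-1}=K$. If $H$ is a two-valued random element of $K$, then Lemma~\ref{lem:res}(2) gives $O^\top R_s(H)O=R_s(O^\top HO)\preceq\kappa R_s(H)$. So $K$ is resolvent convex. When $\mathcal G$ is the full orthogonal group, $K=\{\cond\le\kappa\}$, and Theorems~\ref{thm:main} and~\ref{thm:cov} apply.
\end{proof}

The bound is attained by Gaussians (Remark~\ref{rem:sharp}). Theorem~\ref{thm:caf} controls $\cond(\nabla^2\phi_0)$ only through the global ratios $\sup\lambda_{\max}/\inf\lambda_{\min}$ of the two Hessians, which may be infinite here. For example, the hypothesis holds, after normalization, for every finite sum
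\[
\sum_ka_k\,(1+|x-x_k|^2)^{p_k/2}\,,\qquad a_k>0\,,\quad1+\kappa^{-1}\le p_k\le1+\kappa\,.
\]
In particular, the target may have heavier tails than the source.

Convex functions with quasiconformal gradient were studied by Kovalev and Maldonado~\cite{KoM05}. Corollary~\ref{cor:qc} says that, within $C^2$ potentials, optimal transport preserves this class without increasing the dilatation. Averaging the Hessian over a segment and using the Kantorovich inequality, we obtain for $T=\nabla\phi_\eps$ the global estimate
\[
\langle T(x)-T(x'),x-x'\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}\,|T(x)-T(x')|\,|x-x'|\,.
\]

\begin{remark}
Other groups give other statements. Split the coordinates into two blocks and take $\mathcal G=\{I,\operatorname{diag}(I,-I)\}$. Then $K$ consists of the matrices with $\|H_{11}^{-1/2}H_{12}H_{22}^{-1/2}\|_{\rm op}\le\frac{\kappa-1}{\kappa+1}$. Thus an approximate product structure of $P$ and $Q$ passes to the transport map, pointwise and with no loss.
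\end{remark}

\subsection{Contraction in an arbitrary norm}

The remaining applications use the following consequence of Theorem~\ref{thm:main}. Fix $\alpha,\beta>0$ and let
\[
\mathcal B:=\{\beta\,(\nabla^2V(x))^{-1}:x\in\R^d\}\cup\{\alpha^{-1}\nabla^2W(y):y\in\R^d\}\,.
\]

\begin{lemma}\label{lem:rep}
Let $K_0$ be the set of $H\in\PD$ with the following property: for every $u\in\R^d$, there is a finitely valued random pair $(B,z)\in\mathcal B\times\R^d$ such that
\[
\E z=Hu\,,\qquad\E Bz=u\,,\qquad\cov(z+tBz)\preceq\cov(z)\quad\text{for all small }t>0\,.
\]
Then $c_\eps^{-1}\nabla^2\phi_\eps(x)$ lies in the closure of $K_0$, for all $x$ and all $\eps\ge0$.
\end{lemma}

\begin{proof}
Deterministic pairs show that $\mathcal B^{-1}\subseteq K_0$. By Theorem~\ref{thm:main}, it suffices to show that the closure of $K_0$ is resolvent convex.

Let $H$ be a two-valued random element of $K_0$, let $0<s<\infty$, and put $R:=R_s(H)$. Given $u$, let $\xi:=(H+sI)^{-1}(R+sI)u$. Then $\E\xi=u$ and $H\xi=(R+sI)u-s\xi$, so $\E H\xi=Ru$. Conditionally on $H$, draw a pair $(B,z)$ associated with the matrix $H$ and the vector $\xi$. Then $\E z=Ru$ and $\E Bz=u$. For small $t\in(0,s)$, the law of total covariance gives
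\begin{align*}
\cov(z+tBz)&=\E\cov(z+tBz\mid H)+(s-t)^2\cov(\xi)\\
&\preceq\E\cov(z\mid H)+s^2\cov(\xi)=\cov(z)\,.
\end{align*}
Hence $R\in K_0$. Stability under these averages passes to the closure by continuity.
\end{proof}

Let $\|\cdot\|$ be any norm on $\R^d$. For a finite family $(z_k)$ of vectors, put $\tn{(z_k)}:=(\E\|\sum_kg_kz_k\|^2)^{1/2}$, where the $g_k$ are independent standard Gaussian variables. Call $\mathcal B$ \emph{$\gamma$-coercive} if
\[
\tn{(z_k+tB_kz_k)}\ge(1+t)\,\tn{(z_k)}\qquad\text{for all }t>0\,,\ z_k\in\R^d\,,\ B_k\in\mathcal B\,.
\]
The definition is modeled on $\gamma$-boundedness of operator families~\cite{HNVW17}.

\begin{corollary}\label{cor:norm}
If $\mathcal B$ is $\gamma$-coercive, then for all $\eps\ge0$ and $x,x'\in\R^d$,
\[
\|\nabla\phi_\eps(x)-\nabla\phi_\eps(x')\|\le c_\eps\,\|x-x'\|\,.
\]
If the norm comes from an inner product $(\cdot\,|\,\cdot)$, the hypothesis holds as soon as, for all $x,y,u$,
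\begin{equation}\label{eq:hilbert}
\bigl(u\,\big|\,\nabla^2V(x)u\bigr)\ge\beta^{-1}\|\nabla^2V(x)u\|^2\qquad\text{and}\qquad\bigl(u\,\big|\,\nabla^2W(y)u\bigr)\ge\alpha\|u\|^2\,.
\end{equation}
\end{corollary}

\begin{proof}
For a random vector $z$ on a finite probability space with weights $p_k$, write $\tn z:=\tn{(\sqrt{p_k}\,z_k)}$. This is a norm on such random vectors, and it agrees with $\|\cdot\|$ on constants. It is an increasing function of $\E zz^\top$, because adding an independent centered Gaussian vector increases the expectation of a convex function.

Let $H\in K_0$ and $u\in\R^d$, and take $(B,z)$ and $t$ as in Lemma~\ref{lem:rep}. The vectors $z+tBz$ and $z+tu$ have the same mean, and the first has the smaller covariance. Therefore
\[
(1+t)\tn z\le\tn{z+tBz}\le\tn{z+tu}\le\tn z+t\|u\|\,.
\]
It follows that $\|Hu\|=\|\E z\|\le\tn z\le\|u\|$, and Lemma~\ref{lem:rep} gives the first claim.

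For a Hilbert norm, $\tn{(z_k)}^2=\sum_k\|z_k\|^2$. Condition~\eqref{eq:hilbert} says that $(z\,|\,Bz)\ge\|z\|^2$ for all $B\in\mathcal B$. By the Cauchy--Schwarz inequality, this implies $\|z+tBz\|\ge(1+t)\|z\|$.
\end{proof}

For the Euclidean inner product, \eqref{eq:hilbert} is the hypothesis of Theorem~\ref{thm:caf}. The general case is not a change of variables, since the cost remains Euclidean. It also differs from the bounds involving $p$-norms in~\cite{GS25}. Those control the quadratic form $\langle u,\nabla^2\phi_0\,u\rangle$, whereas Corollary~\ref{cor:norm} controls $\nabla^2\phi_\eps$ as an operator from a normed space to itself.

\subsection{Entrywise bounds under Dobrushin's condition}

In this subsection, absolute values and the relation $\le$ are understood entrywise, and $\alpha=\beta=1$.

\begin{corollary}\label{cor:dob}
Let $J$ be a symmetric matrix with nonnegative entries and spectral radius less than one. If $|\nabla^2V-I|\le J$ and $|\nabla^2W-I|\le J$ everywhere, then for all $x$ and all $\eps\ge0$,
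\[
\bigl|c_\eps^{-1}\nabla^2\phi_\eps(x)-I\bigr|\le J(I-J)^{-1}\,.
\]
In particular, if $\theta:=\max_i\sum_jJ_{ij}<1$, then $\nabla\phi_0$ and its inverse are $(1-\theta)^{-1}$-Lipschitz in $\ell^p$ for every $1\le p\le\infty$.
\end{corollary}

\begin{proof}
Let $H\in K_0$, $u\in\R^d$, and $v:=Hu$, and take $(B,z)$ as in Lemma~\ref{lem:rep}. The first-order term in $t$ of the covariance bound gives $\E[z_i(Bz)_i]\le u_iv_i$ for each $i$.

Either $B$ or $B^{-1}$ has the form $I+Z$ with $|Z|\le J$. So the vectors $z$ and $Bz$ are, in some order, $\zeta$ and $\zeta+Z\zeta$ for a random vector $\zeta$. Let $m_i:=(\E\zeta_i^2)^{1/2}$. Minkowski's inequality gives $(\E(Z\zeta)_i^2)^{1/2}\le(Jm)_i$. Hence $|v-u|\le Jm$, and
\[
m_i^2-m_i(Jm)_i\le\E[z_i(Bz)_i]\le u_iv_i\le u_i^2+|u_i|(Jm)_i\,.
\]
This rearranges to $(m_i+|u_i|)(m_i-|u_i|-(Jm)_i)\le0$, so that $m\le|u|+Jm$. Therefore $m\le(I-J)^{-1}|u|$ and $|v-u|\le J(I-J)^{-1}|u|$. Take $u$ to be a basis vector and apply Lemma~\ref{lem:rep}.

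The last claim follows because $J$ has norm at most $\theta$ on each $\ell^p$, and the hypotheses are symmetric in $P$ and $Q$.
\end{proof}

Corollary~\ref{cor:dob} is a transport analogue of the entrywise covariance estimates of~\cite{HS94,Men14}. It places no restriction on the range or the geometry of the interactions. It cannot be improved uniformly in $\eps$: for $P=\mathcal N(0,I)$ and $Q=\mathcal N(0,\Sigma)$ with $\Sigma=(I-J)^{-1}$, one has $\nabla^2\phi_\eps=(\Sigma+\frac{\eps^2}4I)^{1/2}-\frac\eps2I$, and $c_\eps^{-1}\nabla^2\phi_\eps\to\Sigma$ as $\eps\to\infty$.

\section{Discussion}

For log-concave measures, Caffarelli's theorem is one case of a general rule: constraints that are stable under matrix means pass from the two potentials to the transport map. The Brascamp--Lieb and Cram\'er--Rao inequalities are likewise two cases of a single Jensen inequality.

Unlike Theorem~\ref{thm:caf}, our results require both measures to be log-concave. We also leave three questions open. First, the sufficient condition of Theorem~\ref{thm:inv} and the necessary condition of Proposition~\ref{prop:converse} differ by the gap between convexity and rank-one convexity, and we do not know the exact condition. Second, we do not know whether the second part of Theorem~\ref{thm:cov} holds when only $K$ and $K^{-1}$ are assumed convex. Third, for norms that are not Hilbertian, we do not know what survives of Corollary~\ref{cor:norm} if coercivity is required of one matrix at a time.

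\appendix
\section{Reduction to tame potentials}\label{app}

We use the following fact in both proofs. Suppose that finite convex functions $U_n$ converge pointwise to a finite function $U$ with $e^{-U}$ integrable. Then the convergence is locally uniform, and $U_n(x)\ge|x|/C-C$ for some $C$ and all large $n$. (Choose a sphere centered at $0$ on which $U\ge U(0)+2$, and use convexity along rays.) Hence $e^{-U_n}\to e^{-U}$ in $L^1$, with convergence of all moments.

\begin{lemma}\label{lem:tame}
Let $K\subseteq\PD$ be closed, with $K$ and $K^{-1}$ convex, and suppose that $\nabla^2U$ takes values in $K$. Then $U$ is a pointwise limit of smooth tame potentials of probability densities, whose Hessians take values in $K$.
\end{lemma}

\begin{proof}
Fix $H_0\in K$ and let $q(x):=\frac12\langle x,H_0x\rangle$. For $0<\delta<1$, define
\[
\widetilde U_\delta(x):=\min\{(1-\delta)U(y)+\delta q(z):\ (1-\delta)y+\delta z=x\}\,.
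\]
The minimizer solves $x=(1-\delta)y+\delta H_0^{-1}\nabla U(y)$. This relation defines a $C^1$ diffeomorphism of $\R^d$, and $\nabla\widetilde U_\delta(x)=\nabla U(y)$. Hence
\[
\nabla^2\widetilde U_\delta(x)=\bigl((1-\delta)(\nabla^2U(y))^{-1}+\delta H_0^{-1}\bigr)^{-1}\in K\,.
\]
We have $\widetilde U_\delta(x)\to U(x)$ as $\delta\searrow0$: take $z=0$ for the upper bound, and replace $U$ by its tangent plane at $x$ for the lower bound. The Hessian of $(1-\delta)\widetilde U_\delta+\delta q$ lies in the compact convex set $K\cap\{\delta H_0\preceq H\preceq\delta^{-1}H_0\}$. It stays there after mollification at scale $\delta$. Finally, add the normalizing constant, which tends to zero by the fact above.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $P_n=\exp(-V_n)$, $Q_n=\exp(-W_n)$, $P$, and $Q$ be probability densities with finite convex potentials, such that $V_n\to V$ and $W_n\to W$ pointwise. Fix $\eps\ge0$, and normalize the transport potentials $\phi_{\eps,n}$ and $\phi_\eps$ to vanish at the origin. Then $\cov(P_n)\to\cov(P)$, and $\phi_{\eps,n}\to\phi_\eps$ locally uniformly.

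Moreover, let $L\subseteq\PD$ be closed and convex. If $C^2$ functions with Hessians in $L$ converge in $L^1_{\rm loc}$ to a $C^2$ function with Hessian in $\PD$, then that Hessian takes values in $L$.
\end{lemma}

\begin{proof}
Convergence of the covariances was noted above. We have $\int|\nabla\phi_{\eps,n}|^2\dd P_n\le\int|y|^2\dd Q_n$, by the push-forward property if $\eps=0$, and by Lemma~\ref{lem:hess} and Jensen's inequality otherwise. The densities $P_n$ are bounded below on compact sets, uniformly in $n$. So the convex functions $\phi_{\eps,n}$ are locally equi-Lipschitz. It remains to identify any locally uniform limit $\phi$ of a subsequence.

If $\eps=0$, the gradients converge almost everywhere. Since $P_n\to P$ in total variation, $(\nabla\phi)_\sharp P=Q$, and so $\phi=\phi_0$.

If $\eps>0$, the same compactness argument applies to $\psi_{\eps,n}-\psi_{\eps,n}(0)$. By tightness, the plans give mass between $1/2$ and $1$ to a fixed large ball, so~\eqref{eq:plan} shows that $\psi_{\eps,n}(0)$ is bounded. Along a further subsequence, the densities of the plans therefore converge locally uniformly. By tightness, the limit is a coupling of $P$ and $Q$. It has the form~\eqref{eq:plan}, so $\phi=\phi_\eps$.

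For the last assertion, convolve with a fixed smooth, compactly supported probability density. The Hessians of the mollified functions lie in $L$ and converge pointwise. Shrinking the mollifier shows that the limiting Hessian lies in the closure of $L$ among symmetric matrices. It is positive definite, so it lies in $L$.
\end{proof}

\end{document}
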